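# Leave-One-Out Cross-Validation for Local Likelihood and Other Nonlinear Smoothers with Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a finite-sample oracle inequality for leave-one-out likelihood cross-validation of local polynomial maximum likelihood estimators with continuous and categorical regressors. The model is correctly specified and has a compact convex parameter set. Its log-density is analytic in the parameter and has a light-tailed envelope, but need not be concave. Nothing is assumed about the law of the regressors or the smoothness of the unknown functions. Uniformly over all bandwidths, the centred criterion equals the Kullback–Leibler loss up to a factor $1\pm\eta$ and a remainder of order $\{(d+1)\log^9n/\eta+N\log n\}/n$. Here $d$ is the number of categorical regressors and $N$ is the observable number of fits that fail a nondegeneracy check. We also determine the cost of leaving one out for general nonlinear smoothers. If the loss is an $s$-Hölder function of finitely many bounded local averages and satisfies the usual variance condition, the worst-case remainder for $M$ candidates is $(\log M/n)^{\min\{s,\,2s/(2s+1)\}}$, up to logarithms, for $\log n\lesssim\log M\lesssim n$.

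**Key words:** Local maximum likelihood, Cross-validation, Categorical variables, Oracle inequality, Stochastic frontier models.

**JEL Classification:** C13, C14, C52

## 1 Introduction

Kernel methods for mixed data owe much of their success to cross-validation. With the kernels of Aitchison and Aitken (1976) and Racine and Li (2004), each categorical regressor has its own bandwidth, and the data decide how far its cells are pooled. For least squares and a fixed number of regressors, the asymptotic theory of this choice is well established. Härdle and Marron (1985) proved its optimality for continuous regressors. Hall, Li and Racine (2007) showed that it removes irrelevant regressors that are independent of the other variables.

Park, Simar and Zelenyuk (2010) carried these kernels over to local maximum likelihood. Two of their models show why this is needed. In both, $V$ denotes all the regressors.

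- (i) *Stochastic frontiers.* Here $Y=\mu(V)-u+e$, where $u$ is half-normal with scale $\sigma_u(V)$ and $e$ is normal with scale $\sigma_e(V)$. The shape of the conditional density separates the frontier from the inefficiency. The log-likelihood is not concave.
- (ii) *Truncated regressions.* Here $Y$ is drawn from $N(\mu(V),\sigma^2(V))$ conditioned to exceed a known constant, so the conditional mean does not determine $\mu$.

Those authors derived the pointwise limit distribution for deterministic bandwidths. In practice they chose the bandwidths by maximizing a leave-one-out likelihood, and they left the loss of the resulting estimator unstudied. Sant'Anna and Xu (2023) treat cross-validated bandwidths for a local multinomial logit with a fixed set of regressors.

Existing finite-sample theory does not settle the matter. The oracle inequalities of van der Laan, Dudoit and Keleş (2004) and van der Vaart, Dudoit and van der Laan (2006) hold for arbitrary estimators. Their remainder is inversely proportional to the number of observations deleted at a time, so they say nothing when that number is one. The leave-one-out bound of Györfi et al. (2002, Chapter 8) concerns local averages and grows polynomially with the number of candidates, which here is exponential in $d$. Devroye and Wagner (1979), Celisse and Mary-Huard (2018) and Avelin and Viitasaari (2022) give additive deviation bounds. Bandwidth selection needs relative ones, because the losses being compared may be far below $n^{-1/2}$.

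We prove a relative bound for nonlinear functions of kernel averages, with arbitrary nonnegative weights and an arbitrary design. It has two consequences. The first is an oracle inequality for likelihood cross-validation in correctly specified analytic models with compact parameter sets, including (i) and (ii). Degenerate local fits enter through an observable count. The second is that the price of leaving one out depends on how smoothly the estimator depends on the local averages. We find the exact exponent for every Hölder order. Validation with a fixed number of folds has no such dependence.

Section 2 defines the procedures and Section 3 states the results. Section 4 gives examples. The conditions and proofs are collected in Section 5, and Section 6 concludes.

## 2 Methodology

Let $O^i=(V^i,Y^i)$, $1\le i\le n$, be i.i.d. with law $P$, where $n\ge2$. In $V=(X,Z)$, the vector $X$ lies in $\mathbb R^p$ and $Z$ has $d\le n$ categorical components. Given $V=v$, the response has density $g(\cdot,\theta(v))$. The family $g$ is known. The unknown measurable function $\theta$ takes values in a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior.

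Let $K(u)=(1-|u|^2)^\nu I(|u|\le1)$ for an integer $\nu\ge0$. For $\lambda=(H,w)$ with $w\in[0,1]^d$, put
$$K_\lambda(v,v')=K\big(H^{-1}(x'-x)\big)\prod_{j=1}^d w_j^{I(z'_j\ne z_j)},\qquad 0^0=1 .$$
We allow any $p\times p$ matrix in place of $H^{-1}$, so infinite bandwidths are included.

Let $\mathcal A$ be the set of polynomial maps of degree at most $q$ that send the unit ball of $\mathbb R^p$ into $\Theta$. We identify them with their coefficient vectors. The local log-likelihood at $v$ is
$$L(a)=\frac{\sum_jK_\lambda(v,V^j)\log g\big(Y^j,a(H^{-1}(X^j-x))\big)}{\sum_jK_\lambda(v,V^j)},\qquad a\in\mathcal A. \tag{2.1}$$
The estimator is $\hat\theta_\lambda(v)=\hat a(0)$, where $\hat a$ is any maximizer. If all weights vanish, $\hat a$ is any element of $\mathcal A$. Write $\hat\theta_\lambda^{(-i)}$ for the estimator computed without $O^i$, and define
$$CV(\lambda)=\frac1m\sum_{i=1}^m\log g\big(Y^i,\hat\theta^{(-i)}_\lambda(V^i)\big),\qquad R(\lambda)=\int \mathrm{KL}\big(\theta(v),\hat\theta_\lambda(v)\big)\,dP(v).$$
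Here $\mathrm{KL}(\theta,\theta')=E_\theta\log\{g(Y,\theta)/g(Y,\theta')\}$. The usual criterion has $m=n$. Taking $m<n$ gives the shortcut of Park, Simar and Zelenyuk (2010), who evaluate the criterion on a random subsample.

Near a tie between two local maxima, one deletion can change a fit completely. We keep count of such fits. Fix $\delta\in(0,1)$, and let $G$ be the envelope of the log-density in condition (A1) below. A fit is *regular* if its weights are not all zero, the weighted mean of the $G(Y^j)$ is at most $1/\delta$, and
$$\operatorname{dist}(\hat a,\partial\mathcal A)\ge\delta,\qquad L(\hat a)-L(a)\ge\delta|a-\hat a|^2\quad\text{for all }a\in\mathcal A. \tag{2.2}$$
Let $N(\lambda)$ be the number of the $m$ leave-one-out fits that are not regular. It involves no unknown quantity.

We also consider general smoothers. Let $K_\lambda(v,v')\ge0$, $\lambda\in\Lambda$, be arbitrary weights, and let $T_\lambda(v,o')$ take values in the unit ball of a Banach space. For a sample $S$, define the *local average*
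$$L_\lambda(v;S)=\frac{\sum_{o'\in S}K_\lambda(v,v')T_\lambda(v,o')}{\sum_{o'\in S}K_\lambda(v,v')},\qquad 0/0=0 .$$
Let $f(o,L)$ be the excess loss at the observation $o$ when the local average equals $L$. With $S=(O^1,\dots,O^n)$, write
$$P_mf_\lambda=\frac1m\sum_{i=1}^mf\big(O^i,L_\lambda(V^i;S\setminus i)\big),\qquad Pf_\lambda=\int f\big(o,L_\lambda(v;S)\big)\,dP(o).$$
These are the leave-one-out criterion and the loss that it estimates. The function (2.1) is itself a local average, with values in a space of functions of $a$.

## 3 Theoretical Properties

Put $CV_0=m^{-1}\sum_{i\le m}\log g(Y^i,\theta(V^i))$, which does not depend on $\lambda$.

**Theorem 3.1.** *Assume the model of Section 2 and the analyticity and tail condition (A1). Let $0<\eta\le1$. With probability at least $1-n^{-2}$, for all $\lambda=(H,w)$ simultaneously,*
$$\big|CV_0-CV(\lambda)-R(\lambda)\big|\le\eta R(\lambda)+\frac Cm\Big\{\frac{(d+1)\log^9n}{\eta}+N(\lambda)\log n\Big\}. \tag{3.1}$$
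*On the same event, whenever $CV(\hat\lambda)\ge CV(\lambda)-1/m$,*
$$R(\hat\lambda)\le(1+\eta)R(\lambda)+\frac Cm\Big\{\frac{(d+1)\log^9n}{\eta}+\big[N(\hat\lambda)+N(\lambda)\big]\log n\Big\}. \tag{3.2}$$
*The constant $C$ depends only on $\Theta,p,q,\nu,\delta$ and the constants in (A1).*

The regressors may be arbitrarily dependent, $X$ need not have a density, and almost all cells of $Z$ may be empty. The benchmark $\lambda$ may be chosen with knowledge of the sample and of $\theta$.

There are two ways to use (3.2). One may maximize $CV$ without restriction and then inspect $N(\hat\lambda)$. Or one may maximize it, to within $1/m$, over $\hat\Lambda=\{\lambda:N(\lambda)\le d\}$. We call the latter choice the *screened* selector. Letting $\eta\to0$ slowly shows that it satisfies
$$R(\hat\lambda)\big/\inf_{\hat\Lambda}R\ \to\ 1\quad\text{in probability},$$
provided that $\hat\Lambda$ is nonempty with probability tending to one and $m\inf_{\hat\Lambda}R/\{(d+1)\log^9n\}\to\infty$ in probability. Under standard conditions the screen admits bandwidths of the optimal order.

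**Corollary 3.2.** *Assume (A1)–(A3): the model is nonsingular, $\theta$ is interior, $\beta$-Hölder in $x$ and dependent on $z$ only through a subvector with a fixed number of values, and the relevant regressors have a regular design. Let $\lambda^\circ$ have $H=hI_p$ with $h\asymp n^{-1/(2\beta+p)}$, with $w_j=0$ for the relevant components and $w_j=1$ for the others. If $\delta$ is small enough and*
$$d+1=o\big(m\,n^{-2\beta/(2\beta+p)}/\log^9n\big),$$
*then the screened selector satisfies*
$$R(\hat\lambda)\le R(\lambda^\circ)+o_p\big(n^{-2\beta/(2\beta+p)}\big),\qquad R(\lambda^\circ)=O_p\big(n^{-2\beta/(2\beta+p)}\big).$$

Thus, for $m=n$, almost $n^{p/(2\beta+p)}$ irrelevant categorical regressors cost nothing to first order, however they depend on the relevant ones. The corollary also gives a sufficient size for the evaluation subsample.

The next theorem explains the role of smoothness in the local averages. The complexity $D$ is defined in (A4). A family of $M$ candidates has $D=\log\max(M,n)$. Put
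$$\rho(s)=\min\Big\{s,\ \frac{2s}{2s+1}\Big\}.$$

**Theorem 3.3.** *Consider general smoothers satisfying (A4) and the variance condition $Pf_\lambda^2\le C_0Pf_\lambda$ for all $\lambda$ and all samples. Let $0<\eta\le1$, $t\ge0$ and $\varepsilon=(D+t)/m$. With probability at least $1-e^{-t}$,*
$$|P_mf_\lambda-Pf_\lambda|\le\eta Pf_\lambda+C\eta^{-1}\mathcal E\quad\text{for all }\lambda \tag{3.3}$$
*in each of the following cases.*

*(i) If $\|\nabla^jf(o,\cdot)\|\le C_0^j(j!)^2$ on the unit ball for all $o$ and all $j\ge0$, then $\mathcal E=\varepsilon\log^6n$.*

*(ii) If the local averages lie in a fixed finite-dimensional space, on which every $f(o,\cdot)$ has Hölder norm of order $s>0$ at most one, then $\mathcal E=\varepsilon^{\rho(s)}\log^5n$.*

*The constant $C$ depends only on $C_0$ and, in (ii), on $s$ and the space. The exponent in (ii) is exact:*

*(iii) For every $s>0$ there is $c>0$ with the following property. For $m=n$ and every integer $D\in[\log n,cn]$, some problem satisfying (ii), with $2^D$ candidates and an absolute constant $C_0$, has $\min_\lambda Pf_\lambda=0$, while every minimizer $\hat\lambda$ of $P_nf_\lambda$ satisfies*
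$$E\,Pf_{\hat\lambda}\ge c\,(D/n)^{\rho(s)}.$$

Applying (3.3) with $\eta/3$ shows that a minimizer of the criterion satisfies $Pf_{\hat\lambda}\le(1+\eta)\inf_\lambda Pf_\lambda+C\mathcal E/\eta$. Parts (ii) and (iii) therefore match up to logarithms.

With a fixed number of folds, the remainder is of order $D/n$ for any bounded loss satisfying the variance condition, although the benchmark is then trained on a reduced sample (van der Vaart, Dudoit and van der Laan, 2006). For leave-one-out, no finite order of smoothness guarantees this remainder. The condition in (i) guarantees it up to logarithms.

## 4 Illustration

### 4.1 Example 1

For the truncated regression, let $\theta=(\mu,\log\sigma^2)$ range over a compact box. The log-density is quadratic in $y$ with analytic coefficients, so (A1) holds with $G(y)=C(1+y^2)$. The family is a full-rank exponential family, which gives (A2). For probit and logit models with the index in a compact interval, both conditions hold with $G$ constant.

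### 4.2 Example 2

For the stochastic frontier, let $\theta=(\mu,\log\sigma_u^2,\log\sigma_e^2)$ range over a compact box. The log-density is a quadratic in $y$ plus $\log\Phi(\zeta)$, where
$$\zeta=-\frac{(y-\mu)\,\sigma_u}{\sigma_e(\sigma_u^2+\sigma_e^2)^{1/2}} .$$
Given $c>0$, a small enough complex neighbourhood of the box keeps $\zeta$ in the simply connected region $|\operatorname{Im}\zeta|\le c(1+|\operatorname{Re}\zeta|)$ for all real $y$. For small $c$, $\Phi(\zeta)\to1$ at the right end of this region and $\Phi(\zeta)\sim-\varphi(\zeta)/\zeta$ at the left end. After decreasing $c$, the function $\Phi$ has no zero in the region, and $\log\Phi(\zeta)=O(1+|\zeta|^2)$ there.

Since $Y$ has Gaussian tails, (A1) holds with $G(y)=C(1+y^2)$. The model is identified and has nonsingular information when $\sigma_u>0$, so (A2) holds too.

### 4.3 Example 3

This is the example for Theorem 3.3(iii). It is a smoothed relative of the parity rules used to show that leave-one-out can be unstable (Kearns and Ron, 1999).

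Let $g(y,\theta)=(1+\theta y)/2$ for $y=\pm1$, with true function $\theta\equiv0$. Put $n_0=n/D$ and $\gamma=n_0^{-\rho(s)}$. Let $J=\lfloor n_0^{2s/(2s+1)}\rfloor$ if $s>1/2$ and $J=1$ otherwise, and put $b=n_0/J$. Then
$$b^{-s}\le\sqrt\gamma,\qquad b^{1-s}\sqrt J\asymp n_0\gamma,\qquad \sqrt{\gamma b}=o(b^{1-s})\quad(n_0\to\infty). \tag{4.1}$$

The regressor $V$ is uniform on $D$ groups of $J$ cells each. For $\lambda\in\{0,1\}^D$ and $v$ in group $j$, let $K_\lambda(v,v')=\lambda_jI(v'=v)$. Take $T=(y',1)\in\mathbb R^2$ with the maximum norm. For a small constant $\kappa$, the fit and the loss are
$$\Psi(L)=\kappa\sin(\pi L_2/2)\big\{2\sqrt\gamma+b^{-s}\cos(bL_1)\big\},\qquad f(o,L)=-\log\{1+y\Psi(L)\}.$$
The candidate $\lambda=0$ returns the truth. We show in Section 5.6 that the oscillating term makes the criterion prefer $\lambda_j=1$ with probability bounded away from zero.

## 5 Technical Details

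Throughout, $r=\lceil\log_2n\rceil+1$, so that $r\asymp\log n$ and $r!\ge n$. The constants $c,C$ may change from line to line. We write $\|\nabla^jF\|$ for the multilinear operator norm. A Hölder norm of order $s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. Suprema and selections are assumed measurable.

### 5.1 Regularity conditions

(A1) For each $y$, $\log g(y,\cdot)$ extends holomorphically to a fixed complex neighbourhood of $\Theta$, where its modulus is at most $G(y)$. Also $G\ge1$ and $\sup_{\theta\in\Theta}E_\theta e^{cG(Y)}<\infty$ for some $c>0$.

(A2) $\mathrm{KL}(\theta,\theta')\ge c|\theta-\theta'|^2$ on $\Theta$.

(A3) The function $\theta(x,z)$ depends on $z$ only through a subvector $z^*$. The vector $Z^*$ takes a fixed number of values, with probabilities bounded away from zero. Given $Z^*$, $X$ has a density on $[0,1]^p$, $p\ge1$, bounded away from zero and infinity. Each $\theta(\cdot,z)$ lies in a fixed Hölder ball of order $\beta\in(0,q+1]$ and stays a fixed positive distance from $\partial\Theta$.

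(A4) $D\ge\log n$, and for any $2n$ observations $o_1,\dots,o_{2n}$ the set $\Lambda$ splits into at most $e^D$ classes with the following property. If $\lambda,\lambda'$ lie in one class, then $\|L_\lambda(v_i;S)-L_{\lambda'}(v_i;S)\|\le1/n$ for every $i$ and every subsample $S$.

Conditions (A2) and (A3) are used only in Corollary 3.2. Condition (A4) is verified for local likelihood in Section 5.4. By Cauchy's estimates, (A1) bounds the first two derivatives of $\log g$ on $\Theta$ by $CG(y)$. In particular $\mathrm{KL}(\theta,\theta')\le C|\theta-\theta'|^2$.

We use two published results.

**Self-bounding inequality** (Maurer and Pontil, 2009, Theorem 7). Let $U$ be a function of independent variables, and let $U_j$ be its infimum over the $j$th variable. Suppose $U-U_j\le1$ for all $j$ and $\sum_j(U-U_j)^2\le AU$, with $A\ge1$. Then, for $x>0$,
$$\Pr(U<EU-x)\le e^{-x^2/(2A\,EU)},\qquad \Pr(U>EU+x)\le e^{-x^2/(2A\,EU+Ax)}.$$

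**Warren's bound** (in the form of Goldberg and Jerrum, 1995). A list of $M$ real polynomials of degree at most $l$ in $j\le M$ variables has at most $(8elM/j)^j$ sign vectors in $\{-,0,+\}^M$.

### 5.2 An inequality for random signs

Let $\sigma$ be a vector of at most $n$ independent fair signs. Put $\Delta_j\phi=\phi-E_j\phi$, where $E_j$ averages over $\sigma_j$, and put $\Delta_A=\prod_{j\in A}\Delta_j$.

**Lemma 5.1.** *Let $\phi_i(\sigma)\in[-1,1]$ not depend on $\sigma_i$, and let at most $m$ of the $\phi_i$ be nonzero. Suppose that, for some $b_1,b_2\ge1$ and all $i$,*
$$\sum_j\|\Delta_j\phi_i\|_\infty\le b_1,\qquad r!\sum_{|A|=r}\|\Delta_A\phi_i\|_\infty\le b_2^r. \tag{5.1}$$
*Then, for $0<\eta\le1$ and $t\ge\log n$, with probability at least $1-e^{-t}$,*
$$\sum_i\sigma_i\phi_i\le\eta\sum_i\phi_i^2+Cr\big\{r^2b_2t/\eta+\eta\min(b_1^2t,m)\big\}.$$

*Proof.* We first split the sum into blocks on which no free sign has much influence. We then bound hold-out versions of each block and extrapolate to a hold-out fraction of zero.

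*Step 1: blocks.* Put $e_{ij}=\|\Delta_j\phi_i\|_\infty$. Let $J_0$ be the set of all indices, and define
$$B_l=\Big\{j\in J_l:\sum_{i\in J_l}e_{ij}\le2b_1\Big\},\qquad J_{l+1}=J_l\setminus B_l .$$
This is the familiar peeling of a sparse graph. By (5.1), $|J_{l+1}|\le|J_l|/2$, so there are at most $r$ nonempty blocks.

Fix $B=B_l$ and condition on the signs in $J_{l+1}$. Every free index $j$ lies in some $B_{l'}$ with $l'\le l$, and $B\subset J_{l'}$. Hence $\sum_{i\in B}e_{ij}\le2b_1$ for every free $j$. Steps 2 to 4 concern only the free signs, which include those in $B$.

*Step 2: the sum of squares.* Let $Q=\sum_{i\in B}\phi_i^2$. Flipping $\sigma_j$ decreases $Q$ by at most $4\sum_{i\in B}|\phi_i|e_{ij}\le8b_1$. By the Cauchy–Schwarz inequality,
$$\sum_j\Big(4\sum_{i\in B}|\phi_i|e_{ij}\Big)^2\le32b_1\sum_j\sum_{i\in B}\phi_i^2e_{ij}\le32b_1^2Q .$$
The self-bounding inequality applies to $Q/(8b_1)$ with $A=4b_1$. It gives
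$$\Pr\big(Q<\tfrac12EQ-Cb_1^2t\big)\le e^{-t},\qquad E\exp\frac{Q-2EQ}{Cb_1^2}\le2 .$$

For $\alpha\in[0,1]$ let $M_\alpha=\prod_j(1-\alpha\Delta_j)$. Let $I$ be a random set containing each free index independently with probability $\alpha$, and let $\phi^I$ be the average of $\phi$ over the signs in $I$. Then $M_\alpha\phi=E_I\phi^I$. By Jensen's inequality the exponential moment bound also holds for $M_\alpha Q$. Moreover $M_\alpha Q\le m$. So, for fixed $\alpha$, outside an event of probability $3e^{-t}$,
$$M_\alpha Q\le4Q+C\min(b_1^2t,m). \tag{5.2}$$

*Step 3: hold-out sums.* Let $U(\alpha)=\sum_{i\in B}\sigma_iM_\alpha\phi_i$. For fixed $I$, the $\phi_i^I$ do not depend on the signs in $I$. Hence, for real $\tau$,
$$E\exp\Big\{\tau\sum_{i\in B\cap I}\sigma_i\phi_i^I-\frac{\tau^2}2\sum_{i\in B\cap I}(\phi_i^I)^2\Big\}\le1 .$$
Since $\phi_i$ does not depend on $\sigma_i$, the function $\phi_i^I$ is the same whether or not $i\in I$. Averaged over $I$, the first sum is therefore $\alpha U(\alpha)$ and the second is at most $\alpha M_\alpha Q$. Jensen's and Markov's inequalities give, for $\tau,\alpha>0$ and outside an event of probability $2e^{-t}$,
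$$|U(\alpha)|\le\frac\tau2M_\alpha Q+\frac t{\tau\alpha}. \tag{5.3}$$

*Step 4: extrapolation.* We have
$$\frac{d^r}{d\alpha^r}M_\alpha\phi=(-1)^rr!\sum_{|A|=r}\ \prod_{j\notin A}(1-\alpha\Delta_j)\,\Delta_A\phi .$$
Each factor $1-\alpha\Delta_j$ is a contraction in the supremum norm, so $|U^{(r)}|\le nb_2^r$. On $[0,1/b_2]$, the function $U$ is thus within $n/r!\le1$ of its Taylor polynomial of degree $r-1$ at zero.

Let $\alpha_0,\dots,\alpha_r$ be the extremal points of the Chebyshev polynomial of degree $r$ on the interval $[1/(r^2b_2),1/b_2]$. The Lagrange basis polynomials for these nodes alternate in sign at zero. The sum of their absolute values there is consequently the modulus of the Chebyshev polynomial at zero. This is at most $\{(r+1)/(r-1)\}^r\le9$. It follows that
$$\sum_{i\in B}\sigma_i\phi_i=U(0)\le9\max_l|U(\alpha_l)|+9 .$$

Insert (5.2) and (5.3) with $\tau=\eta/18$, and sum over the blocks. The exceptional probability is at most $5r(r+1)e^{-t}$. Since $t\ge\log n$, replacing $t$ by $Ct$ finishes the proof. ∎

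### 5.3 Local averages

A function of a local average need not satisfy (5.1), because its denominator can be small. Discarding that event would be too costly, since its probability may far exceed $e^{-t}$. Instead we fix a few signs, using the decomposition into dense distributions of Göös et al. (2016).

We consider functions $F$ on the unit ball of a Banach space that satisfy, for some $1\le b_1\le b_2$,
$$|F|\le1,\qquad\|\nabla F\|\le b_1,\qquad\|\nabla^jF\|\le b_2^j\quad(1\le j\le r). \tag{5.4}$$

**Lemma 5.2.** *Let $K_{ij}^\pm\ge0$ and $\|T_{ij}^\pm\|\le1$, and let each $F_i$ satisfy (5.4). For $i\le m$ put*
$$\phi_i(\sigma)=F_i\Big(\sum_{j\ne i}K_{ij}^{\sigma_j}T_{ij}^{\sigma_j}\Big/\sum_{j\ne i}K_{ij}^{\sigma_j}\Big).$$
*For $0<\eta\le1$ and $t\ge\log n$, with probability at least $1-e^{-t}$,*
$$\sum_i\sigma_i\phi_i\le\eta\sum_i\phi_i^2+Cr^4\big\{b_2t/\eta+\eta\min(b_1^2t,m)\big\}.$$

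*Proof.* Let $\mathcal F$ be the event that the inequality fails, and suppose that $\Pr(\mathcal F)>e^{-t}$.

*Step 1: fixing signs.* Choose a largest set $A_0$ for which some assignment $\xi$ satisfies
$$\Pr(\sigma_{A_0}=\xi\mid\mathcal F)\ge(2/3)^{|A_0|}.$$
The empty set qualifies. By Bayes' rule, $\Pr(\mathcal F\mid\sigma_{A_0}=\xi)>(4/3)^{|A_0|}e^{-t}$. In particular $|A_0|\le4t$.

Let $\Pr^*$ be the law of $\sigma$ given $\mathcal F$ and $\sigma_{A_0}=\xi$. By maximality, any assignment of a set $A$ disjoint from $A_0$ has $\Pr^*$-probability at most $(2/3)^{|A|}$. For $j\in A_0$, replace both versions of $(K_{ij},T_{ij})$ by the one that $\xi$ selects.

*Step 2: denominators.* Fix $i$, and let $k_j=\max(K_{ij}^+,K_{ij}^-)$. Call *heavy* the indices of the $r_1=\lceil40\log2n\rceil$ largest $k_j$, or all indices if there are fewer. Call the others *light*, and let $\bar k$ be the sum of the light $k_j$. We claim that
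$$\Pr{}^*\Big(\sum_{j\ne i}K_{ij}^{\sigma_j}<\bar k/8\Big)\le\frac1{2n}. \tag{5.5}$$

This is trivial if $\bar k=0$. Otherwise let $k_*$ be the smallest heavy $k_j$. Put $x_j=\min(k_j/k_*,1)$ and $\bar x=\sum_jx_j=r_1+\bar k/k_*$. Let $\iota_j$ indicate that $\sigma_j$ selects a weight strictly below $k_j$. The event in (5.5) implies $\sum_jx_j\iota_j>7\bar x/8$. Expanding the product and using Step 1,
$$E^*(5/4)^{\sum_jx_j\iota_j}\le E^*\prod_j(1+x_j\iota_j/4)\le\prod_j(1+x_j/6)\le e^{\bar x/6}.$$
Since $\frac78\log\frac54-\frac16>\frac1{40}$, Markov's inequality proves (5.5).

*Step 3: a smooth replacement.* Choose $\omega:\mathbb R\to[0,1]$ that is zero below $1/16$ and one above $1/8$, with $|\omega^{(j)}|\le(Cr)^j$ for $j\le r$. Convolving a step function with $r+1$ uniform densities of width $c/r$ gives such a function. Put
$$\tilde\phi_i=\phi_i\cdot\omega\Big(\sum_{j\ne i}K_{ij}^{\sigma_j}\big/\bar k\Big),$$
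with $\tilde\phi_i=\phi_i$ if $\bar k=0$.

On the set $\{\|u\|\le x,\ x\ge1/16\}$, the $j$th derivative of $(u,x)\mapsto u/x$ is bounded by $C^jj!$. The sum of $\prod_{B\in\pi}|B|!$ over the partitions $\pi$ of a $j$-element set is at most $2^jj!$. By the chain and product rules, the function $F_i(u/x)\omega(x)$ on the cone $\|u\|\le x$ therefore has $j$th derivative at most $(Crb_2)^j$ for $j\le r$. Its first derivative is at most $Crb_1$.

Extend the numerator and denominator of $\phi_i$ affinely to light $\sigma_j\in[-1,1]$, and divide both by $\bar k$. The pair stays in the cone, and its derivative in $\sigma_j$ has maximum norm at most $k_j/\bar k$. Up to sign, $\Delta_j$ is the average of $\partial/\partial\sigma_j$ over $[-1,1]$. For heavy $j$ we use only that $\Delta_j$ is a contraction. Thus, for $|A|\le r$,
$$\|\Delta_A\tilde\phi_i\|_\infty\le\prod_{j\in A}y_j,\qquad y_j=\begin{cases}1,&j\text{ heavy},\\ Crb_2k_j/\bar k,&j\text{ light}.\end{cases}$$
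When $\bar k=0$, this holds with $y_j=0$ for light $j$.

Now $r!\sum_{|A|=r}\prod_{j\in A}y_j\le(\sum_jy_j)^r\le(Crb_2)^r$. In the same way, $\sum_j\|\Delta_j\tilde\phi_i\|_\infty\le Crb_1$. So the $\tilde\phi_i$ satisfy (5.1) with constants $Crb_1$ and $Crb_2$.

*Step 4: conclusion.* By (5.5), $\tilde\phi_i=\phi_i$ for all $i$ with $\Pr^*$-probability at least $1/2$. Given only $\sigma_{A_0}=\xi$, these equalities and $\mathcal F$ therefore hold together with probability greater than $e^{-t}/2$. The terms with $i\in A_0$ contribute at most $4t$ to $\sum_i(\sigma_i\phi_i-\eta\phi_i^2)$. For large $C$ this contradicts Lemma 5.1, applied with $t+1$ to the free signs and the functions $\tilde\phi_i$, $i\notin A_0$. ∎

**Proposition 5.3.** *Assume (A4), and let every $f(o,\cdot)$ satisfy (5.4). Let $0<\eta\le1$, $t\ge0$ and $\varepsilon=(D+t)/m$. With probability at least $1-e^{-t}$, for all $\lambda$,*
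$$|P_mf_\lambda-Pf_\lambda|\le\eta Pf_\lambda^2+Cr^4\big\{b_2\varepsilon/\eta+\eta\min(b_1^2\varepsilon,1)\big\},$$
*where $C$ is an absolute constant.*

*Proof.* We use symmetrization with a quadratic offset, as in Liang, Rakhlin and Sridharan (2015). Let $\tilde O^1,\dots,\tilde O^n$ be an independent copy of the sample, and put
$$P'_mf_\lambda=\frac1m\sum_{i\le m}f\big(\tilde O^i,L_\lambda(\tilde V^i;S\setminus i)\big),\qquad W=\sup_\lambda\big\{P_mf_\lambda-P'_m(f+\eta f^2)_\lambda\big\}.$$

Let $\pi_i$ be the normalized weight of $O^i$ at $v$. Then $L_\lambda(v;S)=(1-\pi_i)L_\lambda(v;S\setminus i)+\pi_iT_\lambda(v,O^i)$. Hence $\sum_i\|L_\lambda(v;S)-L_\lambda(v;S\setminus i)\|\le2$, which is also true when all weights vanish. Therefore
$$\sup_\lambda\{P_mf_\lambda-Pf_\lambda-\eta Pf_\lambda^2\}\le E(W\mid S)+6b_1/m. \tag{5.6}$$

The function $F=(f+\eta f^2/2)/2$ satisfies $|F|\le|f|$, and it satisfies (5.4) with constants $b_1$ and $2b_2$. We have
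$$P_mf-P'_m(f+\eta f^2)=2(P_m-P'_m)F-\tfrac\eta2(P_m+P'_m)f^2\le2\big\{(P_m-P'_m)F-\tfrac\eta4(P_m+P'_m)F^2\big\}.$$

Generate the two samples from $2n$ i.i.d. observations $o_i^\pm$ and independent fair signs, by setting $O^i=o_i^{\sigma_i}$ and $\tilde O^i=o_i^{-\sigma_i}$. Condition on the $o_i^\pm$. The last expression in braces equals
$$\frac1m\sum_\pm\sum_{i\le m}\Big\{\sigma_i\phi_i^\pm-\frac\eta4(\phi_i^\pm)^2\Big\},\qquad\phi_i^\pm=\pm F\big(o_i^\pm,L_\lambda(v_i^\pm;S\setminus i)\big).$$
Lemma 5.2 applies to each of the two families.

Replacing $\lambda$ by a fixed representative of its class in (A4) costs at most $Cb_1/n$. A union bound then gives, for every $x\ge0$ and with probability at least $1-e^{-x}$,
$$mW\le Cr^4\big[b_2(D+x)/\eta+\eta\min\{b_1^2(D+x),m\}\big].$$

Keep whichever entry of the minimum is smaller at $x=t$. The bound then has the form $A+A'x$, so $E\exp\{(mW-A)/(2A')\}\le2$. By Jensen's inequality the same holds with $E(W\mid S)$ in place of $W$. Thus $mE(W\mid S)\le A+2A'(t+2)$ with probability at least $1-e^{-t}/2$. Combine this with (5.6), and repeat the argument for $-f$. ∎

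### 5.4 Proof of Theorem 3.1

Let $\Omega$ and $\Omega'$ be the complex neighbourhoods of $\mathcal A$ with radii $\epsilon_0$ and $2\epsilon_0$. For small $\epsilon_0$ and $|u|\le1$, the function $a\mapsto\log g(y,a(u))$ is holomorphic on $\Omega'$. It is bounded there by $G(y)$ and is Lipschitz in $u$ with constant $CG(y)$.

Let $\mathcal H$ be the real Hilbert space of holomorphic functions on $\Omega$ that are real at real points and square integrable for normalized Lebesgue measure. Its norm controls derivatives of any fixed order on a smaller neighbourhood of $\mathcal A$. The same is true in its complexification.

Let $\mathcal R_\delta$ be the set of $L\in\mathcal H$ that satisfy (2.2) and extend holomorphically to $\Omega'$ with modulus at most $1/\delta$. It contains the local log-likelihood of every regular fit. By Montel's theorem it is totally bounded in $\mathcal H$.

**Lemma 5.4.** *There is $\epsilon_1>0$ such that, for each $L_0\in\mathcal R_\delta$ with maximizer $a_0$, there is a holomorphic map $a^*$ from the complex ball $\|L-L_0\|<3\epsilon_1$ into $\Omega$ satisfying $|a^*(L)-a_0|\le C\|L-L_0\|$. For real $L$, the point $a^*(L)$ is the unique maximizer of $L$ on $\mathcal A$, and (2.2) holds with $\delta/2$.*

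*Proof.* By (2.2), the Hessian $\Sigma=\nabla^2L_0(a_0)$ is at most $-2\delta I$. Choose first $\epsilon_2<\min(\delta,\epsilon_0)/2$ and then $\epsilon_1$ so small that $\|\nabla^2L(a)-\Sigma\|\le\delta/2$ on the complex ball $|a-a_0|\le\epsilon_2$. These choices can be made uniformly in $L_0$.

On this ball, the map $a\mapsto a-\Sigma^{-1}\nabla L(a)$ has Lipschitz constant at most $1/4$, and it moves $a_0$ by at most $C\|L-L_0\|$. For small $\epsilon_1$ it has a unique fixed point $a^*(L)$. This point is a uniform limit of holomorphic iterates, and it is real for real $L$.

For real $L$ and real $a$ in the ball, the Hessian bound gives $L(a^*)-L(a)\ge\frac34\delta|a-a^*|^2$. For $a\in\mathcal A$ outside the ball,
$$L(a^*)-L(a)\ge L(a_0)-L(a)\ge\delta|a-a_0|^2-C\epsilon_1\ge\tfrac12\delta|a-a^*|^2,$$
once $\epsilon_1$ is small enough. ∎

*A smooth cutoff.* Cover $\mathcal R_\delta$ by finitely many balls of radius $\epsilon_1$ with centres $L_l\in\mathcal R_\delta$. Take a Gevrey bump function $\omega_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-4,4]$, and satisfies $|\omega_0^{(j)}|\le C^j(j!)^2$. Put
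$$\chi(L)=1-\prod_l\big\{1-\omega_0(\|L-L_l\|^2/\epsilon_1^2)\big\}.$$
Then $\chi=1$ on $\mathcal R_\delta$, and $\|\nabla^j\chi\|\le C^j(j!)^2$. The function $\chi$ vanishes outside the balls of radius $2\epsilon_1$. Define
$$F(o,L)=\chi(L)\big\{\log g(y,\theta(v))-\log g\big(y,a^*(L)(0)\big)\big\},$$
with $F=0$ where $\chi=0$. Then $|F|\le2G(y)$. Lemma 5.4, Cauchy's estimates and the product rule give $\|\nabla^jF\|\le G(y)C^j(j!)^2$ on all of $\mathcal H$ for $j\ge1$.

*Truncation.* Take $\Gamma=C\log n\ge1$ so large that $E\,G(Y)I(G(Y)>\Gamma)\le n^{-3}/3$. Let $T_\lambda(v,o')$ be the function
$$a\mapsto\Gamma^{-1}I\big(G(y')\le\Gamma\big)\log g(y',a(u)),\qquad u=H^{-1}(x'-x),$$
when $|u|\le1$, and let it be zero otherwise. Its norm is at most one. With probability at least $1-n^{-2}/3$, all $G(Y^i)\le\Gamma$. On that event $\Gamma L_\lambda$ is the local log-likelihood (2.1), both for the full sample and for each deleted sample.

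*Complexity.* Fix $2n$ observations. Put $u_{ij}=H^{-1}(x_j-x_i)$, and let $k_{ij}$ be the weight $K_\lambda(v_i,v_j)$ without its factor $I(|u_{ij}|\le1)$. For integers $|l|\le M$ and all $i,j,j'$, consider the polynomials in $(H^{-1},w)$
$$1-|u_{ij}|^2,\qquad(\text{a coordinate of }u_{ij})-l/M,\qquad k_{ij}-(l/M)k_{ij'} .$$

Suppose that $\lambda$ and $\lambda'$ give the same sign vector. Then the same pairs have positive weight, and for those pairs the $u_{ij}$ agree to within $C/M$. In any subsample the largest weight is attained at the same index. If it is positive, the ratios of the other weights to it agree to within $1/M$. The local averages therefore agree to within $Cn/M$.

Take $M=\lceil Cn^2\rceil$. There are at most $Cn^5$ polynomials, of degree at most $d+2\nu+2$, in $d+p^2$ variables. Warren's bound gives (A4) with $D=C(d+1)\log n$.

*Conclusion.* Apply Proposition 5.3 with $t=\log(3n^2)$ to
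$$f(o,L)=\frac{I(G(y)\le\Gamma)\,F(o,\Gamma L)}{2\Gamma}\qquad\text{and}\qquad\bar\chi(L)=1-\chi(\Gamma L).$$
Both functions satisfy (5.4) with $b_1=Cr$ and $b_2=Cr^3$. We have $\bar\chi^2\le\bar\chi$ and $P_m\bar\chi_\lambda\le N(\lambda)/m$. The proposition with $\eta=1/2$ thus gives
$$P\bar\chi_\lambda\le\{2N(\lambda)+C(d+1)r^8\}/m. \tag{5.7}$$

Wherever $\chi>0$, the maximizer $\hat a$ equals $a^*(L)$. Also $\mathrm{KL}$ is bounded on $\Theta$. Hence
$$|CV_0-CV(\lambda)-2\Gamma P_mf_\lambda|\le\frac{2\Gamma N(\lambda)}m,\qquad|R(\lambda)-2\Gamma Pf_\lambda|\le CP\bar\chi_\lambda+n^{-3}. \tag{5.8}$$

For a log-likelihood ratio $\xi=\log\{g(Y,\theta)/g(Y,\theta')\}$, we have $\mathrm{KL}(\theta,\theta')=E_\theta(\xi+e^{-\xi}-1)$. Moreover $\xi^2\le(2+|\xi|)(\xi+e^{-\xi}-1)$. It follows that
$$2\Gamma Pf_\lambda^2\le\frac{2+2\Gamma}{2\Gamma}R(\lambda)\le2R(\lambda).$$
Proposition 5.3 now yields
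$$2\Gamma|P_mf_\lambda-Pf_\lambda|\le2\eta R(\lambda)+\frac{C(d+1)r^9}{\eta m}.$$

Replace $\eta$ by $\eta/6$ and use (5.7) and (5.8). This proves (3.1), with $\eta/3$ in place of the coefficient $\eta$ of $R(\lambda)$. Applying that bound at $\hat\lambda$ and at $\lambda$ proves (3.2), since $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

### 5.5 Proof of Corollary 3.2

Fix $v=(x,z)$. All the bounds below are uniform in $v$. Let $a_v$ be the Taylor polynomial of $u\mapsto\theta(x+hu,z)$ of degree $\lceil\beta\rceil-1$. Its error on the support of the design, for $|u|\le1$, is $O(h^\beta)$. For large $n$, it lies a fixed distance inside $\mathcal A$.

Let $\Pi_v$ be the law of $(X-x)/h$ given $Z^*=z^*$, reweighted by $K$ and normalized. Put
$$L_v(a)=\int E_{a_v(u)}\log g(Y,a(u))\,d\Pi_v(u).$$
The density of $\Pi_v$ is bounded below on an orthant of the ball of radius $1/2$. By (A2),
$$L_v(a_v)-L_v(a)\ge c\int|a(u)-a_v(u)|^2\,d\Pi_v(u)\ge c'|a-a_v|^2 .$$
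So $L_v\in\mathcal R_{\delta_0}$ for a fixed $\delta_0>0$.

Let $L$ be the local log-likelihood at $v$ for $\lambda^\circ$, computed from $n$ or $n-1$ observations. Write $L-L_v$ as a ratio of sums of independent terms, and divide both sums by $nh^p$. The mean of the denominator is bounded below. The mean of the numerator has norm $O(h^\beta)$, because $|\partial_\theta g|\le CGg$ and $E_\theta G^2$ is bounded. By Rosenthal's inequality in Hilbert space, both sums have centred $j$th moments of order $(nh^p)^{-j/2}$ for every fixed $j\ge2$. The same holds for the weighted sum of the $G(Y^j)$.

Since $nh^p$ grows like a power of $n$, the following hold outside an event of probability $O(n^{-3})$. The denominator is bounded below, the weighted mean of $G$ is bounded, and $L$ lies in the ball that Lemma 5.4 provides around $L_v$. For small $\delta$ the fit is then regular, and
$$|\hat\theta_{\lambda^\circ}(v)-\theta(v)|\le C\|L-L_v\|.$$

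A union bound over the evaluation points gives $\Pr\{N(\lambda^\circ)=0\}\to1$. The second moment bound gives $ER(\lambda^\circ)=O(h^{2\beta}+1/(nh^p))$. Now apply (3.2) with $\lambda=\lambda^\circ$ and with $\eta\to0$ slowly. ∎

### 5.6 Proof of Theorem 3.3

*Part (i).* Apply Proposition 5.3 with $b_1=C$ and $b_2=Cr^2$, and use the variance condition.

*Part (ii).* We may assume $\varepsilon\le1$. Write $\rho=\rho(s)$. Let $f^{(u)}(o,\cdot)$ be the convolution of $f(o,\cdot)$, at scale $1/u$, with a Schwartz function whose Fourier transform is compactly supported and equal to one near zero. The standard approximation bounds give, for $u\ge1$,
$$\|f-f^{(u)}\|_\infty\le Cu^{-s},\qquad\|\nabla f^{(u)}\|_\infty\le Cu^{(1-s)_+}.$$
By Bernstein's inequality, a bounded function $F$ with spectrum in a ball of radius $Cu$ satisfies $\|\nabla^jF\|_\infty\le(C'u)^j\|F\|_\infty$.

Let $u_0\le u_1$ be the largest powers of two not exceeding $\varepsilon^{-\rho/(2s)}$ and $1/\varepsilon$, respectively. Summing over powers of two,
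$$f=f^{(u_0)}+\sum_{u_0\le u<u_1}\big(f^{(2u)}-f^{(u)}\big)+\big(f-f^{(u_1)}\big).$$
There are at most $Cr$ terms. Since $D\ge\log n$, a union bound over them changes $\varepsilon$ only by a constant factor. The last term is uniformly bounded by $C\varepsilon^s\le C\varepsilon^\rho$.

For the first term, apply Proposition 5.3 to a fixed multiple of $f^{(u_0)}$, with $b_1=Cu_0^{(1-s)_+}$ and $b_2=Cu_0$. The deviation is at most
$$C\eta\big(Pf_\lambda^2+u_0^{-2s}\big)+Cr^4\eta^{-1}\big(u_0+u_0^{2(1-s)_+}\big)\varepsilon\le C\eta Pf_\lambda^2+Cr^4\varepsilon^\rho/\eta .$$
Here we used $u_0\asymp\varepsilon^{-1/(2s+1)}$ for $s\ge1/2$ and $u_0\asymp\varepsilon^{-1/2}$ for $s\le1/2$.

For a middle term, apply the proposition to $cu^s(f^{(2u)}-f^{(u)})$, with $b_1=b_2=Cu$ and with $\sqrt{u\varepsilon}$ in place of $\eta$. The deviation of $f^{(2u)}-f^{(u)}$ is at most $Cr^4u^{1/2-s}\sqrt\varepsilon$. This bound is largest at $u_0$ if $s\ge1/2$ and at $u_1$ otherwise. In both cases it is at most $Cr^4\varepsilon^\rho$. Summing the terms and rescaling $\eta$ proves (ii).

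*Part (iii).* Take Example 3, with $n_0=n/D$ larger than a suitable constant. For small $\kappa$ the Hölder bound and the variance condition hold. The candidate $\lambda=0$ has zero loss.

Let $\hat\theta_i$ be the leave-one-out fit at $V^i$ when its group has $\lambda_j=1$. The criterion is additive over the groups. Hence $\hat\lambda_j=1$ whenever the sum of $\log(1+Y^i\hat\theta_i)$ over group $j$ is positive. Since $|\hat\theta_i|\le3\kappa\sqrt\gamma$,
$$\log(1+Y^i\hat\theta_i)\ge Y^i\hat\theta_i-9\kappa^2\gamma. \tag{5.9}$$

For each cell, let $\Xi$ be the sum of $Y^i\hat\theta_i$ over that cell. It is zero if the cell has fewer than two observations. Suppose that the cell has $l\ge2$ observations whose responses sum to $U$, and put $\zeta=b/(l-1)$. Expanding $\cos\{\zeta(U-Y^i)\}$ gives
$$\Xi=\kappa\big\{2\sqrt\gamma\,U+b^{-s}U\cos(\zeta U)\cos\zeta+b^{-s}l\sin(\zeta U)\sin\zeta\big\}.$$
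Given the regressors, these variables are independent across cells and symmetric.

As $n_0\to\infty$, we have $b\to\infty$, and $l/b\to1$ and $\zeta\to1$ in probability. Also $U=O_p(\sqrt b)$. By (4.1), the first two terms in braces are $o_p(b^{1-s})$. Furthermore $E\{\cos(2\zeta U)\mid l\}=\cos^l(2\zeta)$ tends to zero in probability, so $E\sin^2(\zeta U)\to1/2$. Thus $\sin^2(\zeta U)\ge1/4$ with probability at least $1/3-o(1)$. For large $n_0$ it follows that
$$\Pr\big(|\Xi|\ge c\kappa b^{1-s}\big)\ge1/4 .$$

With probability at least $1/8$, this bound on $|\Xi|$ holds in at least $J/8$ cells of a given group. Conditionally on the regressors and the moduli $|\Xi|$, the signs are independent and fair. By the Paley–Zygmund inequality, $\sum\Xi\ge\frac12(\sum\Xi^2)^{1/2}$ with conditional probability at least $3/32$. Hence, with probability at least $3/256$, the group has
$$\sum\Xi\ge c\kappa b^{1-s}\sqrt J\ge c'\kappa n_0\gamma,$$
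where $c'$ does not depend on $\kappa$.

The group contains at most $2n_0$ observations with probability tending to one. Choose $\kappa<c'/18$. Then (5.9) gives $\Pr(\hat\lambda_j=1)\ge1/100$ for large $n_0$.

On an occupied cell of a group with $\hat\lambda_j=1$, the full-sample fit is at least $\kappa\sqrt\gamma$. Its loss there is at least $\kappa^2\gamma/2$. A cell is empty with probability at most $e^{-b}$. Therefore
$$E\,Pf_{\hat\lambda}\ge\big(\tfrac1{100}-e^{-b}\big)\kappa^2\gamma/2\ge c\,(D/n)^{\rho(s)}.\qquad∎$$

## 6 Conclusions

In correctly specified analytic models with compact parameter sets and light tails, leave-one-out likelihood cross-validation tracks the Kullback–Leibler loss at every bandwidth with few irregular fits. This holds for any design and without concavity. Each categorical regressor adds to the remainder only a power of $\log n$ divided by the number of evaluation points. For general smoothers of Hölder order $s$, the exact worst-case exponent of the remainder is $\min\{s,2s/(2s+1)\}$.

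Three limitations remain. We have not optimized the powers of $\log n$, and the bounds are not numerical guarantees for small samples. The results concern the loss of the selected estimator, and do not assert that the individual bandwidths converge. Finally, we do not know whether the term $N(\hat\lambda)$ can be removed from (3.2) for the product kernel. This matters for frontiers with $\sigma_u$ near zero, where many local fits may be irregular.
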